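\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}

\title{Two-sided Toeplitz Filters on the Numerical Range:\\ A Square-root Law in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For non-normal generators, truncation errors of Toeplitz based spectral estimators are controlled by Crouzeix's inequality, which requires an analytic symbol. We determine, up to absolute constants, what replaces this inequality when the symbol $T$ has both forward and backward lags and $A$ is an $N\times N$ matrix. The worst ratio between $\|T(A)\|$ and the maximum of $|T|$ on the numerical range has order $\sqrt N$. With at most $\ell$ lags in each direction, and $N,\ell\ge2$, it has order $\log\min(N,\ell)+\sqrt{\min(N,\log\ell)}$. In the normalized Hilbert--Schmidt norm the inequality holds with an absolute constant, and this fails in every normalized Schatten norm of exponent above two. The factor $\sqrt N$ also occurs for $N$-state Markov chains that are arbitrarily small rank-two perturbations of reversible ones.
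\end{abstract}

\section{Introduction}

Spectral methods for dynamical systems often filter the transfer operator $A=e^{\dt L}$ of a generator $L$ before extracting eigenvalues. \citet{KLP} organize such filters by a Toeplitz symbol. A symbol of bandwidth $\ell$ and its action are given by
\begin{equation}\label{eq:symbol}
T(z)=a_0+\sum_{j=1}^{\ell}\big(a_jz^j+a_{-j}\bar z^j\big),\qquad
T(A)=a_0I+\sum_{j=1}^{\ell}\big(a_jA^j+a_{-j}A^{*j}\big).
\end{equation}
They bound the error of truncating a symbol by its maximum on the spectrum when $L$ is normal. Otherwise, following \citet{Laplace}, they use Crouzeix's inequality on the numerical range.

The second bound assumes analyticity, so it leaves out symbols with backward lags. Yet backward lags are the means by which symmetry is built into the estimator. We ask how far the bound extends to these two-sided symbols. Let $W(A)$ be the numerical range, and let $K(N,\ell)$ be the least constant such that
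\[
\|T(A)\|\le K(N,\ell)\max_{z\in W(A)}|T(z)|
\]
for all complex $N\times N$ matrices and all symbols \eqref{eq:symbol}. We write $\ell=\infty$ when every finite bandwidth is allowed. Our main result is that, for $N\ge2$ and $2\le\ell\le\infty$,
\begin{equation}\label{eq:law}
K(N,\ell)\asymp\Lambda(N,\ell):=\log\min(N,\ell)+\sqrt{\min(N,\log\ell)}.
\end{equation}
In particular, $K(N,\infty)\asymp\sqrt N$. We also prove the stronger upper bound
\begin{equation}\label{eq:hs}
\|T(A)\|_{\HS}\le C\sqrt N\max_{z\in W(A)}|T(z)|.
\end{equation}
Thus \textbf{Crouzeix's inequality extends to two-sided filters for the root mean square of the singular values, but the largest singular value can exceed it by a factor of order $\sqrt N$}.

For analytic symbols the constant is absolute \citep{Crouzeix,CP}. Its optimal value $2$ was established in 2026 by Jin, by \citet{LS} and by Luo \citep[see][for an account]{BOV}, and a matrix-valued version is given by \citet{OpenAI}. These results do not control a sum $p(A)+q(A)^*$ by the maximum of $|p+\bar q|$, because the two terms can nearly cancel on a thin set. The closest work on such harmonic functions uses the double-layer potential \citep{DD,PS,BCD,SdV}. Its constants depend on the shape of the domain and degenerate for thin domains; see also \citet{MMOR}. We know of no earlier bound depending on the dimension alone. For Lipschitz functions of Hermitian matrices, \citet{AP} showed that the sharp dimensional loss is $\log N$. We use their estimate for one part of the problem. The larger factor $\sqrt N$ comes from the ends of the numerical range.

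Section~\ref{sec:background} collects the tools, and Section~\ref{sec:lower} constructs the extremal filters. Sections~\ref{sec:end} and~\ref{sec:general} prove the matching upper bounds. Section~\ref{sec:markov} returns to truncation errors for Markov chains.

\section{Numerical range perspective on two-sided filters}\label{sec:background}

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We assume $N\ge2$. We write $\|u\|_E=\sup_E|u|$, $z=x+iy$, and $A=X+iY$ with $X$ and $Y=\Im A$ Hermitian. The set $W(A)=\{\langle Av,v\rangle:\|v\|=1\}$ is compact and convex.

\textbf{Reduction to imaginary parts.} Every symbol \eqref{eq:symbol} equals $\Im f_1+i\Im f_2$ for polynomials $f_1,f_2$ of degree at most $\ell$, and then $T(A)=\Im f_1(A)+i\Im f_2(A)$. Up to a factor $2$, it therefore suffices to study $T=\Im f$. The problem is invariant under complex affine changes of $z$. Constant symbols show that $K\ge1$. Taking a direct sum with a scalar in $W(A)$ shows that $K$ is nondecreasing in $N$. If $W(A)$ has empty interior, then $A$ is normal and all our upper bounds are immediate.

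\textbf{Analytic functions.} We use the theorem of \citet{CP}: if $f$ is analytic near $W(A)$, then
\begin{equation}\label{eq:CP}
\|f(A)\|\le(1+\sqrt2)\,\|f\|_{W(A)}.
\end{equation}

\textbf{First-order perturbations.} For a real $C^1$ function $g$, let $Dg(X)[Y]$ be the derivative of $g(X+\eta Y)$ at $\eta=0$. In an eigenbasis of $X$, with eigenvalues $x_i$, the Daleckii--Krein formula \citep[Chapter V]{Bhatia} reads
\begin{equation}\label{eq:DK}
\big(Dg(X)[Y]\big)_{ij}=\frac{g(x_i)-g(x_j)}{x_i-x_j}\,Y_{ij},
\end{equation}
where the quotient is $g'(x_i)$ if $x_i=x_j$. \citet[inequality (1.2)]{AP} proved that $\|g(X)-g(X')\|\le C(1+\log N)\|g\|_{\rm Lip}\|X-X'\|$ for self-adjoint $X,X'$ when the spectrum of $X$ has at most $N$ points. Let $J$ be a compact interval containing that spectrum. Extending $g$ affinely outside $J$ and differentiating gives
\begin{equation}\label{eq:AP}
\|Dg(X)[Y]\|\le C\log N\,\|g'\|_J\,\|Y\|.
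\end{equation}
Our lower bounds come from the following limit.

\begin{lemma}\label{lem:limit}
Let $p$ be entire and real on $\R$, and let $A_\eta=X+i\eta Y$. As $\eta\downarrow0$,
\[
\eta^{-1}\Im p(A_\eta)\to Dp(X)[Y],\qquad
\eta^{-1}\|\Im p\|_{W(A_\eta)}\to\max_{x+iy\in W(X+iY)}|y\,p'(x)|.
\]
\end{lemma}
\begin{proof}
We have $p(A_\eta)=p(X)+i\eta Dp(X)[Y]+O(\eta^2)$, where $p(X)$ and $Dp(X)[Y]$ are Hermitian. The scalar version is uniform on compact sets, and $W(A_\eta)=\{x+i\eta y:x+iy\in W(X+iY)\}$.
\end{proof}

Table~\ref{tab:regimes} lists the four regimes of \eqref{eq:law} and the construction that attains each of them.

\begin{table}[t]
\centering
\begin{tabular}{lcl}
\toprule
Dimension & Order of $K(N,\ell)$ & Extremal construction\\
\midrule
$N\le\log\ell$ & $\sqrt N$ & one slow mode (Proposition~\ref{prop:arrow})\\
$\log\ell\le N\le e^{\sqrt{\log\ell}}$ & $\sqrt{\log\ell}$ & one slow mode\\
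$e^{\sqrt{\log\ell}}\le N\le\ell$ & $\log N$ & nested clusters (Proposition~\ref{prop:cantor})\\
$\ell\le N$ & $\log\ell$ & nested clusters\\
\bottomrule
\end{tabular}
\caption{The optimal constant for $N\times N$ matrices and two-sided symbols of bandwidth $\ell\ge3$.}
\label{tab:regimes}
\end{table}

\section{Extremal filters for nearly Hermitian matrices}\label{sec:lower}

\textbf{One slow mode.} In the first construction, a single mode interacts with $n$ modes on well-separated scales. The width of the numerical range at a given point reflects essentially one of these interactions, whereas one column of $T(A)$ collects all of them.

\begin{proposition}\label{prop:arrow}
For every $n\ge1$, we have $K(n+1,16^n)\ge\sqrt n/240$.
\end{proposition}
\begin{proof}
On $\mathbb C^{n+1}$, set
\begin{equation}\label{eq:arrow}
X=\operatorname{diag}(16^{-1},\dots,16^{-n-1}),\qquad
iY=\sum_{j=1}^n2^{-j}\big(e_je_{n+1}^\top-e_{n+1}e_j^\top\big).
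\end{equation}
Summing two geometric series gives
\begin{equation}\label{eq:geom}
\sum_{j\in\mathbb Z}\min(2^ja,2^{-j}a')\le4\sqrt{aa'},\qquad a,a'\ge0.
\end{equation}
Let $v$ be a unit vector, $x=\langle Xv,v\rangle$ and $y=\langle Yv,v\rangle$. Then $|v_j|\le\min(1,4^j\sqrt x)$, so
\begin{equation}\label{eq:quarter}
|y|\le2\sum_{j=1}^n2^{-j}|v_j|\le8x^{1/4}.
\end{equation}
Take $p(x)=\sum_{j=1}^n8^{-j}(1-x)^{16^j}$. On $(0,1)$ the function $-p'$ is positive and decreasing. Since $e^{-u}\le\min(1,u^{-1/2})$, inequality \eqref{eq:geom} gives
\[
|p'(x)|\le e\sum_{j=1}^n2^je^{-16^jx}\le4e\,x^{-1/4}.
\]
Hence $|yp'(x)|\le32e$ on $W(X+iY)$.

On the other hand, $|p'(16^{-j})|\ge2^j(1-16^{-j})^{16^j-1}\ge2^j/e$. By monotonicity, the divided difference of $p$ between $16^{-n-1}$ and $16^{-j}$ has modulus at least $2^j/e$. By \eqref{eq:DK}, the last column of $Dp(X)[Y]$ has $n$ entries of modulus at least $1/e$. Lemma~\ref{lem:limit} gives $K(n+1,16^n)\ge\sqrt n/(32e^2)$.
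\end{proof}

The real matrix $-(X+i\eta Y)$ has a familiar form. It is the drift of a generalized Langevin equation in which the last coordinate has memory kernel $\eta^2\sum_{j\le n}4^{-j}e^{-16^{-j}t}$. This kernel has order $\eta^2t^{-1/2}$ for $1\le t\le16^n$.

\textbf{Nested clusters.} When the dimension is large compared with the bandwidth, a different construction is stronger. It places the spectrum on a Cantor set and uses an alternating sum of nested projections, as in the theory of martingale transforms.

\begin{proposition}\label{prop:cantor}
There is an absolute integer $C$ such that $K(2^n,C4^n)\ge n/24$ for every $n\ge1$.
\end{proposition}
\begin{proof}
For $\xi\in\{0,1\}^n$, put $x_\xi=\sum_k\xi_k4^{-k}\in[0,1/3]$ and $\phi(x_\xi)=\sum_k(-1)^k\xi_k4^{-k}$. Suppose that $\xi,\xi'$ first differ at position $k$, with $\xi_k=1$. Then both $x_\xi-x_{\xi'}$ and $(-1)^k(\phi(x_\xi)-\phi(x_{\xi'}))$ lie in $[\frac23 4^{-k},\frac43 4^{-k}]$. Thus $\phi$ extends to a $2$-Lipschitz function on $\R$.

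Convolve $\phi(\cos\vartheta)$ with a Jackson kernel of degree $O(4^n)$ \citep[Chapter 7]{DL}. The result is $p(\cos\vartheta)$ for a real polynomial $p$ of degree at most $C4^n$, with $\|p-\phi\|_{[-1,1]}\le4^{-n}/6$. The kernel is a probability density, so $|p'(x)|\sqrt{1-x^2}\le2$, and $|p'|\le3$ on $[0,1/3]$. Moreover,
\begin{equation}\label{eq:signs}
(-1)^k\,\frac{p(x_\xi)-p(x_{\xi'})}{x_\xi-x_{\xi'}}\ge\frac14.
\end{equation}

Let $X=\operatorname{diag}(x_\xi)$. Let $Y$ have zero diagonal and entries $Y_{\xi\xi'}=(-1)^k2^{k-n}$, where $k$ is the first position at which $\xi,\xi'$ differ. Each row has $2^{n-k}$ entries with a given $k$. By \eqref{eq:DK} and \eqref{eq:signs}, every row sum of $Dp(X)[Y]$ is at least $n/4$, and hence so is its norm.

Let $E_k$ be the projection that averages over the last $n-k$ digits, and put $E_{-1}=0$. Then $Y=\sum_{k=1}^n(-1)^k(2E_{k-1}-E_k)$. On the range of $E_m-E_{m-1}$, it acts as the scalar $-(-1)^m\one_{m\ge1}+\sum_{k>m}(-1)^k$. Therefore $\|Y\|\le2$, and $|yp'(x)|\le6$ on $W(X+iY)$. Apply Lemma~\ref{lem:limit}.
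\end{proof}

\section{Slowly varying filters near one end of the numerical range}\label{sec:end}

If $|\Im f|\le1$ on a thin set of local width $h(x)$, then $\Re f$ can drift along the set at rate $1/h(x)$. This drift prevents a direct use of \eqref{eq:CP}. We now construct an analytic function with any prescribed drift of this size and estimate its imaginary part at $A$.

Fix $\eps=1/100$. In this section, $h\colon[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $0<h(t)\le\eps t$ for $t>0$. In particular, $h$ is $\eps$-Lipschitz and $h(t)/t$ is nonincreasing. Put $\Sigma=\{x+iy:x>0,\ |y|\le h(x)\}$.

\begin{proposition}\label{prop:end}
Let $b>0$ and $\kappa=b/h(b)$. Let $\beta$ be real and measurable, with compact support in $(0,b]$ and $|\beta|\le1/h$. There is a function $g$, analytic near $\Sigma$, such that
\begin{equation}\label{eq:drift}
\Big|g(z)-\int_x^\infty\beta(t)\,dt\Big|\le C,\qquad z\in\Sigma,
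\end{equation}
and, for every $N\times N$ matrix $A$ with $W(A)\subset\Sigma\cap\{x\le b\}$,
\[
\|\Im g(A)\|_{\HS}\le C\sqrt N,\qquad \|\Im g(A)\|\le C\Lambda(N,\kappa).
\]
\end{proposition}
\begin{proof}
For $x,t>0$, write $\varrho=|x-t|+h(t)$. We split integrals in $t$ into three ranges:
\begin{itemize}
\item[(I)] $t<x/2$, where $\varrho\ge x/2$;
\item[(II)] $x/2\le t\le2x$, where $h(x)/2\le h(t)\le2h(x)$ and $\varrho\le2t$;
\item[(III)] $t>2x$, where $\varrho\ge t/2$.
\end{itemize}

\emph{Step 1: analytic step functions.} Fix $t>0$ and put $s=20h(t)\le t/5$. For $r\in\{s,2s\}$, let $\gamma_r$ be the polygonal path with successive vertices
\[
t+ir,\quad t+it,\quad -t+it,\quad -t-it,\quad t-it,\quad t-ir.
\]
Neither path meets $\overline\Sigma$. Define
\[
k_t(z)=\frac{6s^3}{\pi\big((z-t)^2+s^2\big)\big((z-t)^2+4s^2\big)},\qquad
q_t(z)=\frac1{2\pi iZ_t}\Big(2\int_{\gamma_s}-\int_{\gamma_{2s}}\Big)\frac{d\lambda}{\lambda-z},
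\]
where $Z_t=\int_0^\infty k_t(x)\,dx$. On $\R$, the function $k_t$ is a probability density symmetric about $t$, so $1/2\le Z_t\le1$. Differentiation gives $q_t'=-k_t/Z_t$, and $q_t$ vanishes at infinity. Hence $q_t$ is real on $[0,\infty)$ and $q_t(0)=1$.

On $\overline\Sigma$ we have $|y|\le h(t)+\eps|x-t|$. Each pole of $k_t$ is therefore at distance at least $\varrho/2$ from $z$, and $|k_t(z)|\le Ch(t)^3\varrho^{-4}$. If $x\ge t$, integrate this bound along the horizontal ray from $z$ to $+\infty$. If $x<t$, integrate it along $[0,z]$, which gives at most $Ch(t)^3\min(\varrho^{-3},x\varrho^{-4})$. In both cases,
\[
|q_t(z)-\one_{x<t}|\le C\min(1,x/t)\,h(t)^3\varrho^{-3}.
\]
Set $g=\int\beta(t)q_t\,dt$. The left side of \eqref{eq:drift} is at most $C\int\min(1,x/t)h(t)^2\varrho^{-3}dt$. On the three ranges, the integrand is bounded by constant multiples of
\[
1/x,\qquad h(x)^2\big(|x-t|+h(x)\big)^{-3},\qquad x/t^2,
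\]
respectively. This proves \eqref{eq:drift}.

The disc with centre $x$ and radius $h(x)/2$ lies in $\Sigma$. By \eqref{eq:drift}, the oscillation of $g$ on it is at most $C$. Cauchy's estimate gives
\begin{equation}\label{eq:gprime}
|g'(x)|\le C/h(x),\qquad x>0.
\end{equation}

\emph{Step 2: linearization.} Put $M=Dg(X)[Y]$. We show that
\begin{equation}\label{eq:linear}
\|\Im g(A)-M\|\le C,\qquad \|M\|\le C\log\kappa.
\end{equation}
The spectrum of $X$ lies in $(0,b]$. If $m\ge h$ is affine, then $W(A)\subset\Sigma$ implies $-m(X)\preceq Y\preceq m(X)$, that is,
\begin{equation}\label{eq:majorant}
\|m(X)^{-1/2}\,Y\,m(X)^{-1/2}\|\le1.
\end{equation}
For $t\in(0,b]$, this applies to $m_0(x)=h(t)(1+x/t)$ and to $m_1(x)=x$. By the three-lines theorem, it also holds for $m=m_0^{1-\alpha}m_1^\alpha$ with $0\le\alpha\le1$. Choose
\[
\alpha=\frac1{\log(t/h(t))}\in\Big[\frac1{\log\kappa},1\Big],\qquad \nu=\min(1,x/t)^\alpha.
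\]
Since $m_1/m_0\le(t/h(t))\min(1,x/t)$, we have $m\le e\,\nu\,m_0$.

For $\lambda$ on either path, put $r(\lambda)=\min(|\lambda-t|,t)\ge20h(t)$. Inspection of the five sides shows that $|\lambda-x|\ge\max(|x-t|,r(\lambda))$ for every $x>0$. Consequently,
\[
\frac{m(x)}{|\lambda-x|}\le\frac{e\,h(t)(2+|x-t|/t)}{|\lambda-x|}\le\delta(\lambda):=\frac{3e\,h(t)}{r(\lambda)}<\frac12.
\]
Let $R=(\lambda-X)^{-1}$, and let $\mu_v$ be the spectral measure of $X$ at a unit vector $v$. By \eqref{eq:majorant}, $Y=m(X)^{1/2}Vm(X)^{1/2}$ with $\|V\|\le1$. It follows that the series $(\lambda-A)^{-1}=\sum_{n\ge0}R(iYR)^n$ converges, and
\begin{equation}\label{eq:neumann}
|\langle R(iYR)^nv,v\rangle|\le\delta(\lambda)^{n-1}\int\frac{m(x)}{|\lambda-x|^2}\,d\mu_v(x),\qquad n\ge1.
\end{equation}
Inserting the series in the definition of $g$ gives $g(A)=g(X)+iM+E$, where $E$ collects the terms with $n\ge2$. Both $g(X)$ and $M$ are Hermitian.

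For $a\in\{0,1/2\}$ and either path $\gamma$, we have
\begin{equation}\label{eq:path}
\Big(1+\frac xt\Big)\int_\gamma\frac{r(\lambda)^{-a}}{|\lambda-x|^2}\,|d\lambda|\le\frac{C}{\varrho\,\min(\varrho,t)^a}.
\end{equation}
Indeed, if $x\le2t$, the integral is at most $C\int_{h(t)}^\infty r^{-a}(|x-t|+r)^{-2}dr+Ct^{-1-a}\le C\varrho^{-1-a}$. If $x>2t$, it is at most $Ct^{1-a}x^{-2}$, and $t\le\varrho\le x$.

Now $\sum_{n\ge2}\delta(\lambda)^{n-1}\le C(h(t)/r(\lambda))^{1/2}$. Thus \eqref{eq:neumann}, \eqref{eq:path} and $|\beta|\le1/h$ yield
\[
|\langle Mv,v\rangle|\le C\sup_{0<x\le b}\int_0^b\frac{\nu}{\varrho}\,dt,\qquad
|\langle Ev,v\rangle|\le C\sup_{0<x\le b}\int_0^b\frac{\nu}{\varrho}\sqrt{\frac{h(t)}{\min(\varrho,t)}}\,dt.
\]
Range (I) contributes at most $1$ to either integral. Range (II) contributes at most $C\log(x/h(x))\le C\log\kappa$ to the first and at most $C$ to the second. On range (III), substitute $u=\log(t/x)$. The first integrand becomes at most $2e^{-u/\log\kappa}$. The second becomes at most
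\[
Ce^{-\alpha u-1/(2\alpha)}\le Ce^{-\sqrt{2u}},
\]
whatever the value of $\alpha=\alpha(t)$. The norm of a matrix is at most twice its numerical radius, so \eqref{eq:linear} follows.

\emph{Step 3: neighbouring scales.} For $j\ge0$, let $t_j=2^{-j}b$, and let $P_j$ be the spectral projection of $X$ on $(t_{j+1},t_j]$. With $P_{\ge j}=\sum_{i\ge j}P_i$, write
\[
M=M_0+B+B^*,\qquad M_0=\sum_{|i-j|\le1}P_jMP_i,\qquad B=\sum_jB_j,\qquad B_j=P_jMP_{\ge j+2}.
\]
Put $Q_j=P_j+P_{j+1}$. Then $\|Q_jYQ_j\|\le h(t_j)$, while \eqref{eq:gprime} gives $|g'|\le C/h(t_j)$ on $[t_{j+2},t_j]$. Applying \eqref{eq:DK} and \eqref{eq:AP} on the range of $Q_j$, we get $\|Q_jMQ_j\|_{\HS}^2\le C\rank Q_j$ and $\|Q_jMQ_j\|\le C\log N$. Since $M_0$ is block tridiagonal,
\begin{equation}\label{eq:near}
\|M_0\|_{\HS}\le C\sqrt N,\qquad\|M_0\|\le C\log N.
\end{equation}

\emph{Step 4: distant scales.} By \eqref{eq:DK},
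\[
H_j:=XB_j-B_jX=\int_0^{t_j}g'(t)\,P_j\one_{X>t}\,Y\,\one_{X\le t}P_{\ge j+2}\,dt.
\]
The two spectral intervals are separated by $t_j/4$. Hence $B_j=\int_0^\infty e^{-uX}H_je^{uX}du$ has norm at most $4\|H_j\|/t_j$. By \eqref{eq:majorant} with $m=m_0$, the matrix multiplying $g'(t)$ has norm at most $\sqrt{m_0(t_j)m_0(t)}\le2h(t)\sqrt{t_j/t}$. The factor $h(t)$ cancels against \eqref{eq:gprime}, leaving
\begin{equation}\label{eq:rows}
\|B_j\|\le\frac C{t_j}\int_0^{t_j}\sqrt{t_j/t}\,dt\le C,\qquad
\|B\|_{\HS}^2\le C\sum_j\rank P_j=CN.
\end{equation}
Together with \eqref{eq:linear} and \eqref{eq:near}, this proves the Hilbert--Schmidt bound.

For a single block, use $m=m_1$ and $|g'(t)|\le C\kappa/t$ in the same argument. For $n\ge2$, this gives
\[
\|P_jMP_{j+n}\|\le\frac{C\kappa}{t_j}\sqrt{t_jt_{j+n}}\int_{t_{j+n+1}}^{t_j}\frac{dt}t\le C\kappa\,n\,2^{-n/2}.
\]
The block diagonals with $n>n_0:=\lceil4\log_2\kappa\rceil$ therefore have total norm at most $C$. By \eqref{eq:rows}, the remaining part $B'$ of $B$ satisfies
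\[
\|B'v\|^2\le C\sum_j\sum_{n=2}^{n_0}\|P_{j+n}v\|^2\le Cn_0\|v\|^2.
\]
Using also $\|B\|\le\|B\|_{\HS}$, we obtain $\|B\|\le C\sqrt{\min(N,\log\kappa)}$. Finally, \eqref{eq:linear} and \eqref{eq:near} give
\[
\|\Im g(A)\|\le C\min\Big(\log\kappa,\ \log N+\sqrt{\min(N,\log\kappa)}\Big)\le C\Lambda(N,\kappa).\qedhere
\]
\end{proof}

\section{Sharp bounds for general matrices}\label{sec:general}

For a bounded convex set with nonempty interior, let $\kappa(\cdot)\ge2$ denote its diameter divided by its inradius. We reduce an arbitrary filter to those of Section~\ref{sec:end}. The reduction uses the positivity of the double-layer potential, due to \citet{DD}, and a splitting of the Neumann--Poincar\'e operator into a smoothing part and a strict contraction. Splittings of this kind go back to Radon. Here we need one that is uniform over all convex shapes.

\begin{proposition}\label{prop:general}
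Let $A$ be an $N\times N$ matrix whose numerical range has nonempty interior. If $f$ is a polynomial with $|\Im f|\le1$ on $W(A)$, then
\[
\|\Im f(A)\|_{\HS}\le C\sqrt N,\qquad\|\Im f(A)\|\le C\Lambda\big(N,\kappa(W(A))\big).
\]
\end{proposition}
\begin{proof}
By approximation from outside, it suffices to prove the bounds with $W(A)$ replaced by a bounded open convex set $\Omega\supset W(A)$ with smooth boundary. Let $\|\cdot\|_\circ$ denote either $\|\cdot\|_{\HS}/\sqrt N$ or $\|\cdot\|/\Lambda(N,\kappa(\Omega))$. Both are dominated by the operator norm.

For a real continuous function $\varphi$ on $\partial\Omega$, let $f_\varphi$ be analytic in $\Omega$, with $\Im f_\varphi$ equal to the harmonic extension of $\varphi$. The map $\Phi(\varphi)=\Im f_\varphi(A)$ is well defined and real linear. By interior estimates, its norm $\|\Phi\|$, from the supremum norm to $\|\cdot\|_\circ$, is finite. We must prove $\|\Phi\|\le C$. Fix $\varphi$ with $|\varphi|\le1$.

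\emph{Step 1: the local width.} Choose coordinates in which $[-1,1]$ is a diameter of $\overline\Omega$. The tangents at $\pm1$ are vertical, and $(-1,1)\subset\Omega$. Let $w(x)$ be the length of the vertical chord at $x$. It is concave, with maximum $w_*\le2$. Define
\[
h(x)=\max_{|s|\le1}\big(w(s)-\eps|x-s|\big),\qquad x\in\R,
\]
and write $h(z)=h(\Re z)$. This function is concave and $\eps$-Lipschitz, has maximum $w_*$, and satisfies $|y|\le w(x)\le h(x)$ on $\overline\Omega$. It is positive on an interval $(a_-,a_+)$ of length at most $402$ and vanishes at its ends. Because of the vertical tangents, this interval contains $[-1,1]$.

We claim that for each $z\in\overline\Omega$ there is $z_*$ such that
\begin{equation}\label{eq:disc}
|z-z_*|\le102\,h(z),\qquad\{\zeta:|\zeta-z_*|<h(z)/8\}\subset\Omega.
\end{equation}
Let $s$ attain the maximum defining $h(x)$. If $|x-s|\le h(x)/\eps$, put $s'=s$. Otherwise, take $s'$ between $x$ and $s$ at distance $h(x)/\eps$ from $x$. In the latter case, concavity and $w(s)\ge\eps|x-s|$ give $w(s')\ge\eps|x-s'|$. Thus $w(s')\ge h(x)$ in both cases. It follows that $\overline\Omega$ contains a right isosceles triangle with its right angle at $s'$ and legs of length $h(x)/2$. Its incentre satisfies \eqref{eq:disc}.

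\emph{Step 2: smoothing the boundary values.} For $\tau\in\partial\Omega$, let
\[
\mathcal K\varphi(\tau)=\frac1\pi\int_{\partial\Omega}\varphi(\sigma)\,\Im\frac{d\sigma}{\sigma-\tau}.
\]
This is the average of $\varphi$ over the endpoints of chords from $\tau$ with uniformly distributed direction. By the jump relation \citep[see, e.g.,][Section 1.1]{MMOR}, the imaginary part of $\pi^{-1}\int\varphi(\sigma)(\sigma-z)^{-1}d\sigma$ has boundary values $\varphi+\mathcal K\varphi$. Since $W(A)\subset\Omega$, the matrix measure $\pi^{-1}\Im[(\sigma-A)^{-1}d\sigma]$ is positive, with total mass $2I$. Hence
\begin{equation}\label{eq:double}
\|\Phi(\varphi+\mathcal K\varphi)\|\le2.
\end{equation}

Let $\chi$ vanish on $[0,1/16]$, equal $1$ on $[1/8,\infty)$, and be linear in between. Set
\[
\psi(z)=\frac1\pi\int_{\partial\Omega}\varphi(\sigma)\,\chi\Big(\frac{|\sigma-z|}{h(z)}\Big)\Im\frac{d\sigma}{\sigma-z},\qquad z\in\overline\Omega.
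\]
By \eqref{eq:disc}, the chords from $\tau$ that pass within $h(\tau)/16$ of $\tau_*$ have length at least $h(\tau)/8$, and they fill an angle at least $c$. Therefore
\begin{equation}\label{eq:contract}
\|\psi\|_{\partial\Omega}\le1,\qquad\|\mathcal K\varphi-\psi\|_{\partial\Omega}\le1-c.
\end{equation}
The kernel defining $\psi$ has $z$-gradient at most $C|\sigma-z|^{-2}\one_{|\sigma-z|\ge h(z)/16}$. A convex curve has length at most $2\pi r$ inside a disc of radius $r$, so $|\nabla\psi(z)|\le C/h(z)$. Integrating along a chord when $|\sigma-\tau|\le h(\tau)$, and using \eqref{eq:contract} otherwise, gives
\begin{equation}\label{eq:holder}
|\psi(\sigma)-\psi(\tau)|\le C\big(|\sigma-\tau|/h(\tau)\big)^{1/2},\qquad\sigma,\tau\in\partial\Omega.
\end{equation}
From now on, $\psi$ denotes the restriction to $\partial\Omega$.

\emph{Step 3: extracting the drift.} Let $n_\tau$ be the outward unit normal at $\tau$. The harmonic function $\Re\sqrt{(\tau-z)/n_\tau}$ is comparable to $|z-\tau|^{1/2}$ on $\overline\Omega$. By \eqref{eq:holder} and the maximum principle,
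\[
|\Im f_\psi(z)-\psi(\tau)|\le C\big(|z-\tau|/h(\tau)\big)^{1/2}.
\]
Let $d(z)\le h(z)$ be the distance from $z\in\Omega$ to $\partial\Omega$. If $\tau$ is a nearest boundary point, then $h(\tau)\ge h(z)/2$. The gradient estimate on the disc with centre $z$ and radius $d(z)$ yields
\begin{equation}\label{eq:gradient}
|f_\psi'(z)|\le C\big(d(z)h(z)\big)^{-1/2}.
\end{equation}
Suppose that $z,z'\in\Omega$ and $|\Re(z-z')|\le h(z)$. Then $|z'-z_*|\le Ch(z)$. At the point $(1-u)z'+uz_*$, with $0\le u\le1$, concavity of $d$ and $h$ gives $d\ge uh(z)/8$ and $h\ge h(z)/8$. Integrating \eqref{eq:gradient}, we get $|f_\psi(z')-f_\psi(z_*)|\le C$. This applies also to $z'=z$, so
\begin{equation}\label{eq:osc}
|f_\psi(z')-f_\psi(z)|\le C.
\end{equation}

Starting from $0$, place nodes in both directions, each at distance $h(x)$ from the preceding node $x$. Keep the finitely many that lie in $(-1,1)$. Let $f_0$ interpolate $\Re f_\psi$ linearly at these nodes and be constant beyond the extreme ones. By \eqref{eq:osc} and $|\Im f_\psi|\le1$,
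\begin{equation}\label{eq:f0}
|f_0'|\le C/h\ \text{ on }(-1,1),\qquad|f_\psi(z)-f_0(x)|\le C\ \text{ on }\Omega.
\end{equation}

\emph{Step 4: removing the drift.} Let $a_0$ be the midpoint of $(a_-,a_+)$. Then
\[
f_0(x)=f_0(a_0)-\int_x^\infty f_0'(t)\one_{t\le a_0}\,dt+\int_{-\infty}^xf_0'(t)\one_{t>a_0}\,dt.
\]
To treat the first integral, translate $a_-$ to $0$, and put $b=a_+-a_-$ and $\tilde h(t)=\max_{[0,t]}h$. The function $\tilde h$ meets the assumptions of Section~\ref{sec:end} and dominates $h$. By concavity, $\tilde h\le2h$ on $(0,b/2]$. Also $b/\tilde h(b)\le402/w_*\le C\kappa(\Omega)$.

Proposition~\ref{prop:end} thus provides an analytic function $g_-$ that is within $C$ of the first integral on $\Omega$ and has $\|\Im g_-(A)\|_\circ\le C$. The change of variable $z\mapsto a_+-z$ gives a corresponding function $g_+$ for the second integral. By \eqref{eq:f0}, the function $f_\psi-f_0(a_0)+g_--g_+$ is bounded by $C$ on $\Omega$. Since $f_0(a_0)$ is real, \eqref{eq:CP} gives $\|\Phi(\psi)\|_\circ\le C$.

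Finally,
\[
\Phi(\varphi)=\Phi(\varphi+\mathcal K\varphi)-\Phi(\psi)-\Phi(\mathcal K\varphi-\psi).
\]
By \eqref{eq:double} and \eqref{eq:contract}, we obtain $\|\Phi\|\le C+(1-c)\|\Phi\|$. As $\|\Phi\|$ is finite, it is at most an absolute constant.
\end{proof}

We first draw the conclusions that do not involve the bandwidth. Let $s_k$ denote the $k$-th largest singular value and $\|\cdot\|_{S_p}$ the Schatten norm.

\begin{theorem}\label{thm:schatten}
Inequality \eqref{eq:hs} holds for every $N\times N$ matrix and every symbol \eqref{eq:symbol}. Moreover, for $1\le k\le N$ and $1\le p\le\infty$,
\[
\sup s_k(T(A))\asymp\sqrt{N/k},\qquad\sup\|T(A)\|_{S_p}\asymp N^{\max(1/p,\,1/2)},
\]
where the suprema are over all such $A$ and $T$ with $\|T\|_{W(A)}\le1$. In particular, $N^{-1/p}\|T(A)\|_{S_p}$ has a bound independent of $N$ if and only if $p\le2$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:general} and the reduction in Section~\ref{sec:background} give \eqref{eq:hs}. The other upper bounds follow from $ks_k^2\le\|\cdot\|_{\HS}^2$ and the comparison of $\ell^p$ norms on $\mathbb C^N$.

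The symbol $T=1$ gives the lower bounds for $p\le2$ and for $k>N/2$. Proposition~\ref{prop:arrow} gives the one for $p\ge2$. For $k\le N/2$, take $k$ copies of the example in that proposition, each of size $\lfloor N/k\rfloor$, and pad their direct sum with scalars from its numerical range.
\end{proof}

To bring in the bandwidth, we show that a polynomial of degree $\ell$ gains nothing from a numerical range whose relative width is below $c\ell^{-6}$.

\begin{theorem}\label{thm:law}
For all $N\ge2$ and $2\le\ell\le\infty$, we have $c\Lambda(N,\ell)\le K(N,\ell)\le C\Lambda(N,\ell)$.
\end{theorem}
\begin{proof}
The case $\ell=\infty$ is contained in Theorem~\ref{thm:schatten}, so let $\ell$ be finite. Since $K\ge1$ and $K$ is nondecreasing in each argument, Propositions~\ref{prop:arrow} and~\ref{prop:cantor} give $K\ge c\sqrt{\min(N,\log\ell)}$ and $K\ge c\log\min(N,\ell)$, respectively.

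For the upper bound, let $\deg f\le\ell$ and $|\Im f|\le1$ on $W=W(A)$. We may assume that $W$ has nonempty interior and that $J=[-1,1]$ is a diameter. Let $w(x)$ be the length of the vertical chord of $W$ at $x$, and let $w_*=\max w$. Then $\|X\|\le1$ and $\|Y\|\le w_*$. The triangle used for \eqref{eq:disc} shows that $\kappa(W)\le C/w_*$. Put $w_0=c_0\ell^{-6}$ for a small absolute constant $c_0$. If $w_*\ge w_0$, Proposition~\ref{prop:general} suffices, because $\Lambda(N,C\ell^6)\le C'\Lambda(N,\ell)$. Assume that $w_*<w_0$.

Markov's inequality states that $\|p'\|_J\le\ell^2\|p\|_J$ when $\deg p\le\ell$. By Taylor's formula, $|p|\le e\|p\|_J$ within distance $\ell^{-2}$ of $J$. Let $X',Y'$ be Hermitian, with $\|X'\|\le1$ and $\|Y'\|\le\eta\le\ell^{-2}/2$. By \eqref{eq:CP}, the matrix $p(X'+\zeta Y')-p(0)I$ has norm at most $C\|p'\|_J$ for $|\zeta|\le(\eta\ell^2)^{-1}$. For real $p$, Cauchy's estimates in $\zeta$ give
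\begin{equation}\label{eq:taylor}
\|\Im p(X'+iY')-Dp(X')[Y']\|\le C\eta^2\ell^4\|p'\|_J.
\end{equation}
This includes the scalar case.

Write $f=p+iq$ with real polynomials $p,q$. As $\|q\|_J\le1$, we have $|q|\le e$ on $W$. Thus $\|q(A)\|\le C$, and $|\Im p|\le4$ on $W$. By Markov's inequality, there is $x$ with $1-|x|\ge1/(2\ell^2)$ and $|p'(x)|\ge\|p'\|_J/2$. By concavity of $w$, there is $x+iy\in W$ with $|y|\ge w_*(1-|x|)/4$. At this point, \eqref{eq:taylor} gives
\[
\frac{w_*\|p'\|_J}{16\ell^2}\le4+Cw_*^2\ell^4\|p'\|_J.
\]
For $c_0$ small enough, it follows that $w_*\|p'\|_J\le128\ell^2$.

Set $A_s=X+isY$. For $1\le s\le w_0/w_*$, inequality \eqref{eq:taylor} now yields
\[
\|s^{-1}\Im p(A_s)-Dp(X)[Y]\|\le Csw_*\ell^6\le C,
\]
and likewise $|s^{-1}\Im p(x+isy)-yp'(x)|\le C$ for $x+iy\in W$. Comparing $s=1$ with $s=w_0/w_*$, we find for the latter value that
\[
\|s^{-1}\Im p\|_{W(A_s)}\le C,\qquad\|\Im p(A)-s^{-1}\Im p(A_s)\|\le C.
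\]
The set $W(A_s)$ has diameter at most $3$ and contains both $J$ and a vertical chord of length $w_0$. Hence $\kappa(W(A_s))\le C\ell^6$. Apply Proposition~\ref{prop:general} to $A_s$ and $p/s$.
\end{proof}

\section{Truncation errors for finite-state Markov chains}\label{sec:markov}

The error bounds of \citet[Section 3]{KLP} use the numerical range of the generator rather than that of the transfer operator. The square-root law holds in this formulation too. Let $L$ generate an irreducible chain with stationary law $\pi$. Adjoints, norms and numerical ranges are taken in $\mathcal L^2_\pi$. For a symbol $T$, write $F(\omega)=T(e^{\dt\,\omega})$ and $F(L)=T(e^{\dt L})$.

\begin{theorem}\label{thm:markov}
Let $\dt>0$.
\begin{enumerate}
\item[i)] For every irreducible chain on $N$ states and every two-sided symbol with absolutely summable coefficients,
\[
\|F(L)\|\le\|F(L)\|_{\HS}\le C\sqrt N\,\|F\|_{W(L)}.
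\]
\item[ii)] Let $N\ge3$ and $T(z)=\sum_{j=1}^{N-2}8^{-j}\big(z^{16^j}-\bar z^{16^j}\big)$. There is an irreducible chain on $N$ states with uniform stationary law such that
\[
\|F(L)\|>\frac{\sqrt{N-2}}{100}\,\|F\|_{W(L)}.
\]
Its generator can be taken to be an arbitrarily small rank-two perturbation of a reversible generator, and to be sectorial with arbitrarily small angle.
\end{enumerate}
\end{theorem}
\begin{proof}
By rescaling $L$, we may assume $\dt=1$.

i) If $T$ has finite bandwidth, then $F=f+\bar g$ and $F(L)=f(L)+g(L)^*$ with $f,g$ entire. Apply \eqref{eq:hs} to $L$ and to the Taylor polynomials of $f,g$, and pass to the limit. In general, $e^L$ is a contraction and $W(L)$ lies in the closed left half-plane. The truncations of $T$ therefore converge on both sides of the inequality.

ii) Let $\Pi_k$ average a function over the first $k$ states and leave its other values unchanged. These are decreasing orthogonal projections whose ranks drop by one at each step. If $c_2,\dots,c_N>0$, then $\sum_{k=2}^Nc_k(\Pi_k-I)$ is a symmetric generator with positive off-diagonal entries. Its eigenvalues are $0$ and $-\sum_{k\ge m}c_k$ for $m=2,\dots,N$. Choose the $c_k$ so that, in a real orthonormal eigenbasis, it equals $0\oplus(-X)$, where $X$ is given by \eqref{eq:arrow} with $n=N-2$.

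In the same basis, put $L=0\oplus(-X-i\eta Y)$. The matrix $iY$ is real and skew-symmetric of rank two. In the original coordinates, $L$ has zero row and column sums, and its off-diagonal entries are positive for small $\eta>0$. So it generates an irreducible chain with uniform stationary law. Since $X$ is positive definite, the angle of a sector containing $W(L)$ can be taken to tend to zero with $\eta$.

Let $p(x)=\sum_{j=1}^n8^{-j}e^{-16^jx}$. Then $F(\omega)=2i\Im p(-\omega)$ and $F(L)=2i\Im p(-L)$. As in Proposition~\ref{prop:arrow}, the function $-p'$ is positive and decreasing, with $|p'(x)|\le4x^{-1/4}$ and $|p'(16^{-j})|\ge2^j/e$. Inequality \eqref{eq:quarter} remains true after the zero block is added. By Lemma~\ref{lem:limit},
\[
\lim_{\eta\downarrow0}\frac{\|F(L)\|}{2\eta}\ge\frac{\sqrt n}e,\qquad
\lim_{\eta\downarrow0}\frac{\|F\|_{W(L)}}{2\eta}\le32.
\]
Since $32e<100$, the claim follows.
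\end{proof}

\textbf{Implications.} Let $F_\ell$ correspond to the $\ell$-truncation of an absolutely summable symbol, and let $S_\pi$ be the injection of a reproducing kernel Hilbert space into $\mathcal L^2_\pi$. Part i) gives
\[
\|(F(L)-F_\ell(L))S_\pi\|_{\HS}\le C\sqrt N\,\|S_\pi\|\,\|F-F_\ell\|_{W(L)}.
\]
For the dictionary of state indicators, $\|S_\pi\|^2=\max_i\pi_i$. If $\pi$ is uniform, the truncation error in the norm of the excess risk thus obeys a Crouzeix-type bound with an absolute constant, without analyticity. By part ii), the corresponding operator norm bound on $\mathcal L^2_\pi$ must lose a factor of order $\sqrt N$, although its constant is $1$ for every reversible chain.

\section{Discussion}

We have determined the order of the best numerical range bound for two-sided Toeplitz filters, jointly in the dimension and the bandwidth. The two terms in \eqref{eq:law} have different origins. The logarithm comes from clustered eigenvalues within one scale. The square root comes from interactions across many scales near an end of the numerical range, and these also account for the threshold at Schatten exponent two.

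The lower bounds concern ratios. In our examples both sides tend to zero with the perturbation, so they limit the method of bounding truncation errors and do not show that an estimator is inconsistent. We have not optimized any constant. The best constant in \eqref{eq:hs}, and the optimal dependence on $N$ for each individual convex shape, are not determined here.

\end{document}
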